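\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\def\ud{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\GX}{\bm{\varGamma_X}}
\newcommand{\GY}{\bm{\varGamma_Y}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Series Representation of Bivariate S$\alpha$S Distribution:\\
A Short Proof via Taylor's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding and Peng expanded the exponent in the characteristic function of a
bivariate symmetric $\alpha$-stable vector, $\alpha\in(0,2]$, in a series of
symmetric covariations. We give a short proof of their theorem for the whole
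range of $\alpha$ and every spectral measure. The kernels of the covariations
in the series form a geometric sequence with ratio in $[-1,1]$, so the theorem
follows by integrating one finite Taylor inequality. The proof needs neither
the binomial series, nor a convergence theorem for integrals, nor a
transformation rule for covariations. It also bounds the error after $n\ge2$
terms by an explicit constant times a symmetric covariation. This constant is
best possible and is at most $(2/n)^\alpha$.
\end{abstract}

\section{Background and Motivation}
\label{sec:background}

Stable laws are the limits of normalized sums of independent identically
distributed variables, and they are standard models for heavy-tailed data
\cite{ST}. Their densities are rarely explicit, so one usually works with
characteristic functions. We are concerned with the symmetric bivariate case.
Throughout, $S_2$ is the Euclidean unit circle in $\mathbb R^2$.

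\begin{definition}
\label{def:stable}
Let $\alpha\in(0,2]$. A random vector $\bm X=(X_1,X_2)$ is symmetric
$\alpha$-stable (S$\alpha$S) if, for some finite symmetric Borel measure $\GX$
on $S_2$ and all $(\theta_1,\theta_2)\in\mathbb R^2$,
\begin{equation}
\label{eq:cf}
\begin{gathered}
\mathbb E\big(e^{i(\theta_1X_1+\theta_2X_2)}\big)
=\exp\big(-\sigma_{\bm X}^\alpha(\theta_1,\theta_2)\big),\\
\text{where}\quad
\sigma_{\bm X}^\alpha(\theta_1,\theta_2)
=\int_{S_2}|\theta_1s_1+\theta_2s_2|^\alpha\,\GX(\mathrm d\bm s).
\end{gathered}
\end{equation}
Any such $\GX$ is called a spectral measure of $\bm X$.
\end{definition}

For $\alpha=2$ the exponent $\sigma_{\bm X}^\alpha$ is a quadratic form, whose
coefficients are given by two variances and a covariance. For $\alpha<2$ these
moments are not available, and several substitutes have been studied. Press
\cite{Press} and Paulauskas \cite{Paulauskas} proposed analogues of the
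correlation coefficient. Miller \cite{Miller} and Cambanis and Miller
\cite{CM} developed the covariation, which requires $\alpha>1$ and is not
symmetric in its arguments. Damarackas and Paulauskas \cite{DaP} considered a
broad class of dependence measures obtained by integrating a kernel against the
spectral measure. Within this class, Ding and Peng \cite{DP} singled out the
symmetric covariations $[\cdot,\cdot]_{\alpha,\beta,m}$, recalled in
Sect.~\ref{sec:covariations}. Their main result \cite[Theorem 4.3]{DP} is that,
for all $\alpha\in(0,2]$ and $(\theta_1,\theta_2)\in\mathbb R^2$,
\begin{equation}
\label{eq:series}
\sigma_{\bm X}^\alpha(\theta_1,\theta_2)
=\sum_{k=0}^{+\infty}\frac{(\alpha)_k}{k!}\,
[\theta_1X_1,\theta_2X_2]_{\alpha,k,M(k)}.
\end{equation}
Here $(\alpha)_k=\alpha(\alpha-1)\cdots(\alpha-k+1)$, $(\alpha)_0=1$, and
$M(k)\in\{0,1\}$ is the parity of $k$. Later, Chi \cite{Chi} obtained an
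expansion of a different kind, in spherical harmonics, for spectral measures
with a square-integrable density.

The only proof of \eqref{eq:series} that we know is the original one. It quotes
the binomial series, with its absolute convergence on the closed interval
$[-1,1]$, and deduces an expansion of $|x+b|^\alpha$ for each sign of $b$
\cite[Lemma 4.1 and Proposition 4.2]{DP}. It then cuts $S_2$ into two regions
depending on $(\theta_1,\theta_2)$ and applies dominated convergence on each.
Finally, recognizing the resulting integrals as symmetric covariations relies on
a transformation rule for linear images \cite[Lemmas 3.9, 3.10 and Theorem
3.11]{DP}.

We replace these steps by the following argument.
\begin{itemize}
\item Integrate against a spectral measure of $(\theta_1X_1,\theta_2X_2)$
instead of one of $\bm X$. The covariations in \eqref{eq:series} then appear by
their definition.
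\item Let $u$ be the coordinate of $\bm s\in S_2$ of larger modulus, and write
the other as $ru$. The $k$-th kernel is then $|u|^\alpha r^k$, whatever the
region, the signs and the parity of $k$.
\item Integrate a finite Taylor inequality for $(1+r)^\alpha$. No limit has to
be exchanged with an integral, and an error bound comes with the proof.
\end{itemize}
The idea of expanding in the smaller coordinate is due to Ding and Peng.
Estimating the binomial remainder in its integral form is a textbook device;
see, e.g., \cite[Theorem 6.40]{Teo} for $|r|<1$. The version used here, which
includes the endpoints, also follows from Schl\"omilch's classical form of the
remainder, and we claim no novelty for it. What we add is the shorter route to
\eqref{eq:series} and the resulting error bound for that series.

Sect.~\ref{sec:covariations} fixes the definitions. Sect.~\ref{sec:series}
contains the proof, followed by some consequences, and
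Sect.~\ref{sec:conclusion} concludes. The Appendix verifies the standard fact,
implicit in the notation of \eqref{eq:series}, that
$(\theta_1X_1,\theta_2X_2)$ is S$\alpha$S, and proves a corollary.

\section{Symmetric Covariations}
\label{sec:covariations}

We use the conventions $\sign(0)=0$ and $0^0=1$. In particular
$\sign^0\equiv1$.

\begin{definition}[{\cite[Definition 3.1]{DP}}]
\label{def:covariation}
Let $\bm Y=(Y_1,Y_2)$ be S$\alpha$S, $\alpha\in(0,2]$, with spectral measure
$\GY$. For $\beta\ge0$ and $m\in\{0,1\}$, the symmetric covariation of $Y_1$
and $Y_2$ is
\[
[Y_1,Y_2]_{\alpha,\beta,m}
=\int_{S_2}K_{\alpha,\beta,m}(\bm s)\,\GY(\mathrm d\bm s),
\]
where
\begin{equation}
\label{eq:K}
K_{\alpha,\beta,m}(\bm s)=
\begin{cases}
|s_1|^{\beta}|s_2|^{\alpha-\beta}\sign^m(s_1s_2)&\text{if }|s_1|\le|s_2|,\\
|s_1|^{\alpha-\beta}|s_2|^{\beta}\sign^m(s_1s_2)&\text{if }|s_1|>|s_2|.
\end{cases}
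\end{equation}
\end{definition}

\begin{remark}[On the spectral measure]
\label{rmk:measure}
If $\bm X$ is S$\alpha$S, so is $\bm Y=(\theta_1X_1,\theta_2X_2)$
(Sect.~\ref{app:existence}). Its spectral measure is unique for $\alpha<2$, but
need not be for $\alpha=2$ \cite{ST}. As in \cite{DP}, all terms of
\eqref{eq:series} are computed from the same $\GY$. Our proof applies to every
choice of $\GY$.
\end{remark}

\section[Series Representation of the Exponent]{Series Representation of the
Exponent of\\ Bivariate S$\alpha$S Distribution}
\label{sec:series}

For $n\ge2$, put
\[
\varepsilon_n=\frac{|(\alpha)_n|}{\alpha\,(n-1)!}
=\prod_{j=1}^{n-1}\Big|1-\frac{\alpha}{j}\Big|.
\]

\subsection{Taylor's Formula}

\begin{lem}
\label{lem:taylor}
Let $\alpha\in(0,2]$ and $n\ge2$. Then $\varepsilon_n\le(2/n)^\alpha$ and
\begin{equation}
\label{eq:taylor}
\Big|(1+r)^\alpha-\sum_{k=0}^{n-1}\frac{(\alpha)_k}{k!}\,r^k\Big|
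\le\varepsilon_n|r|^n,\quad\text{for all }r\in[-1,1].
\end{equation}
\end{lem}

\begin{proof}
We have $|1-\alpha|\le1$ and $0\le1-\alpha/j\le e^{-\alpha/j}$ for $j\ge2$.
Since $\sum_{j=2}^{n-1}1/j\ge\log(n/2)$, the first claim follows.

In \eqref{eq:taylor} we may assume $r>-1$, by continuity. By Taylor's formula
for $t\mapsto(1+tr)^\alpha$ on $[0,1]$, the difference to be estimated is
\[
\frac{(\alpha)_n}{(n-1)!}\,r^n\int_0^1(1-t)^{n-1}(1+tr)^{\alpha-n}\ud t.
\]
As $1+tr\ge1-t$ and $\alpha-n\le0$, the integral is at most
$\int_0^1(1-t)^{\alpha-1}\ud t=1/\alpha$.
\end{proof}

\subsection{Series Representation with Remainder}

\begin{thm}
\label{thm:main}
Let $\bm X=(X_1,X_2)$ be S$\alpha$S with $\alpha\in(0,2]$, and let
$(\theta_1,\theta_2)\in\mathbb R^2$. Compute the symmetric covariations of
$\bm Y=(\theta_1X_1,\theta_2X_2)$ from any one of its spectral measures $\GY$.
Then the representation \eqref{eq:series} holds. Moreover, for every $n\ge2$,
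\begin{equation}
\label{eq:remainder}
\Big|\sigma_{\bm X}^\alpha(\theta_1,\theta_2)
-\sum_{k=0}^{n-1}\frac{(\alpha)_k}{k!}\,[Y_1,Y_2]_{\alpha,k,M(k)}\Big|
\le\varepsilon_n\,[Y_1,Y_2]_{\alpha,n,0}.
\end{equation}
\end{thm}

\begin{proof}
Applying \eqref{eq:cf} first to $\bm X$ and then to $\bm Y$ gives
\[
\sigma_{\bm X}^\alpha(\theta_1,\theta_2)
=-\log\mathbb E\big(e^{i(Y_1+Y_2)}\big)
=\int_{S_2}|s_1+s_2|^\alpha\,\GY(\mathrm d\bm s).
\]
For $\bm s\in S_2$, let $u$ be the coordinate of larger modulus ($u=s_2$ in
case of a tie), and write the other coordinate as $ru$. Then $0<|u|\le1$,
$|r|\le1$ and $s_1s_2=ru^2$, so \eqref{eq:K} reads
$K_{\alpha,\beta,m}(\bm s)=|u|^\alpha|r|^\beta\sign^m(r)$. Hence
\begin{equation}
\label{eq:geometric}
\begin{gathered}
|s_1+s_2|^\alpha=|u|^\alpha(1+r)^\alpha,\\
K_{\alpha,k,M(k)}(\bm s)=|u|^\alpha r^k,\qquad
K_{\alpha,n,0}(\bm s)=|u|^\alpha|r|^n.
\end{gathered}
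\end{equation}
Multiplying \eqref{eq:taylor} by $|u|^\alpha$ and integrating against $\GY$
gives \eqref{eq:remainder}. Its right-hand side is at most
$(2/n)^\alpha\,\GY(S_2)$, which tends to $0$. This proves \eqref{eq:series}.
\end{proof}

The proof of the theorem is now complete. The remaining statements are
complements to it. The first one, proved in Sect.~\ref{app:corollary}, describes
the convergence in terms of the marginal scales alone.

\begin{cor}[Mode of convergence]
\label{cor:uniform}
Under the assumptions of Theorem~\ref{thm:main}, for $n\ge2$,
\[
\sum_{k=n}^{+\infty}\Big|\frac{(\alpha)_k}{k!}\,[Y_1,Y_2]_{\alpha,k,M(k)}\Big|
\le\varepsilon_n\min\big\{|\theta_1|^\alpha\sigma_{\bm X}^\alpha(1,0),\,
|\theta_2|^\alpha\sigma_{\bm X}^\alpha(0,1)\big\}.
\]
Thus \eqref{eq:series} converges absolutely, and uniformly on bounded sets of
$(\theta_1,\theta_2)$.
\end{cor}

\begin{remark}[On the constant $\varepsilon_n$]
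Let $\mathbb E(e^{itZ})=e^{-|t|^\alpha}$ and $\rho\in[-1,1]$. Take
$\bm X=(\rho Z,Z)$ and $\theta_1=\theta_2=1$. A spectral measure is given by
the mass $(1+\rho^2)^{\alpha/2}$, shared equally between the two points
$\pm(\rho,1)/\sqrt{1+\rho^2}$. By \eqref{eq:geometric},
\[
\sigma_{\bm X}^\alpha(1,1)=(1+\rho)^\alpha,\qquad
[Y_1,Y_2]_{\alpha,k,M(k)}=\rho^k,\qquad
[Y_1,Y_2]_{\alpha,n,0}=|\rho|^n.
\]
Induction on $n$ gives
$\sum_{k=0}^{n-1}(-1)^k(\alpha)_k/k!=\prod_{j=1}^{n-1}(1-\alpha/j)$. Therefore
\eqref{eq:remainder} is an equality for $\rho=-1$, and $\varepsilon_n$ cannot
be lowered for any $\alpha\in(0,2]$ or $n\ge2$.

The example also shows that \eqref{eq:series} contains the binomial theorem on
$[-1,1]$ as a special case. Every proof of \eqref{eq:series} must therefore
quote or establish that theorem. Here it is established by
Lemma~\ref{lem:taylor}.
\end{remark}

\begin{remark}[On the Gaussian case]
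For $\alpha=2$ we have $\varepsilon_3=0$, so the first three terms give the
exact value. Since $u^2(1+r^2)=s_1^2+s_2^2$ and $u^2r=s_1s_2$, the terms $k=0$
and $k=2$ add up to $\frac12\mathrm{Var}(Y_1)+\frac12\mathrm{Var}(Y_2)$, and the
term $k=1$ is $\mathrm{Cov}(Y_1,Y_2)$.
\end{remark}

\section{Conclusion and Future Research}
\label{sec:conclusion}

For every $\alpha\in(0,2]$, the series of Ding and Peng follows from the
identities \eqref{eq:geometric} and Taylor's formula. The same argument gives
the best constant in the error bound \eqref{eq:remainder}. The extremal example
above is a degenerate vector whose spectral measure sits where $|r|=1$. For
statistical use, it would be of interest to balance the truncation error against
the error made in estimating the symmetric covariations from data.

\appendix
\section{Proofs of Auxiliary Statements}

\subsection{Existence of the Measure in Remark \ref{rmk:measure}}
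\label{app:existence}

This is the usual construction; compare \cite[Lemma 2.7.5]{ST} and
\cite[Lemma 3.10]{DP}. Write $D\bm s=(\theta_1s_1,\theta_2s_2)$. Let $\GY$ be
the image of the measure $\|D\bm s\|^\alpha\,\GX(\mathrm d\bm s)$ on
$\{\bm s\in S_2:D\bm s\ne0\}$ under the map $\bm s\mapsto D\bm s/\|D\bm s\|$.
It is finite and symmetric, and for $\bm t\in\mathbb R^2$,
\[
\int_{S_2}|\langle\bm t,\bm s\rangle|^\alpha\,\GY(\mathrm d\bm s)
=\int_{S_2}|\langle\bm t,D\bm s\rangle|^\alpha\,\GX(\mathrm d\bm s)
=-\log\mathbb E\big(e^{i\langle\bm t,\bm Y\rangle}\big).
\]
So $\GY$ is a spectral measure of $\bm Y$. It is the zero measure when
$\bm Y=0$ almost surely. \qed

\subsection{Proof of Corollary \ref{cor:uniform}}
\label{app:corollary}

Let $k\ge2$. Since $k\ge\alpha$ and $|r|\le1$, \eqref{eq:geometric} gives
\[
|K_{\alpha,k,M(k)}(\bm s)|\le|ru|^\alpha=\min\{|s_1|^\alpha,|s_2|^\alpha\}.
\]
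By \eqref{eq:cf}, the integrals of $|s_1|^\alpha$ and $|s_2|^\alpha$ against
$\GY$ are $|\theta_1|^\alpha\sigma_{\bm X}^\alpha(1,0)$ and
$|\theta_2|^\alpha\sigma_{\bm X}^\alpha(0,1)$. The smaller of these therefore
bounds $|[Y_1,Y_2]_{\alpha,k,M(k)}|$, as is also observed in
\cite[Sect.~3]{DP}. Finally,
\[
\frac{|(\alpha)_k|}{k!}=\frac{\alpha}{k}\,\varepsilon_k
=\varepsilon_k-\varepsilon_{k+1},
\]
and these differences, summed over $k\ge n$, give $\varepsilon_n$. \qed

\end{document}
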